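# Sliced inverse regression for a data stream with aberrant blocks: minimax rates and the tails of the regressor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stream of $T$ independent blocks of $n$ observations, in fixed dimension $p\ge3$. Most blocks follow one single index model with unknown link, for which sliced inverse regression (SIR) is non-degenerate. The others, a fraction at most $\alpha$, are i.i.d. samples in which the response has an arbitrary conditional law. Suppose that $\alpha$ is below a constant, that the regressor has the same elliptical law in all blocks, and that its moments satisfy a doubling condition. We prove that the minimax error on the effective dimension reduction (EDR) direction has order

$$\frac1{\sqrt{nT}}+\frac{\alpha}{\|W_1+\dots+W_n\|_{L^q}},\qquad q=2+\log(1+\alpha^2T),$$

where the $W_i$ are independent copies of a standardized coordinate of the regressor. This rate is attained in one pass, with tuning that depends on $\alpha$, $T$ and the standardized law. With four moments instead of the doubling condition, consistent estimation at fixed $n$ and fixed small $\alpha>0$ is possible if and only if the regressor is unbounded. Without ellipticity, under the linearity condition and four moments, the normal limit of pooled SIR is recovered despite $o(\sqrt T)$ aberrant blocks. Multiple indices models are also treated.

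**Keywords:** Sliced Inverse Regression (SIR), data stream, aberrant blocks, minimax rate

## 1 Introduction

A single index model relates a real response $Y$ to a regressor $X\in\mathbb R^p$ by

$$Y=f(X'\beta,\varepsilon),\tag{1}$$

where $f$ is unknown and $\varepsilon$ is independent of $X$. The object of interest is the line spanned by $\beta$, called the EDR direction. SIR (Li, 1991; Duan and Li, 1991) estimates it from the means of $X$ within slices of $Y$.

Chavent *et al.* (2014) considered observations that arrive in $T$ blocks. Their estimator, SIRds, combines the SIR directions of the blocks and gives less weight to those that disagree with the latest one. Their main result (Theorem 2) gives the rate $n^{-1/2}$, where $n$ is the smallest block size, and a normal limit for equal sizes. It assumes that $T$ is fixed and that every block follows (1).

Aberrant blocks motivate SIRds, but fall outside this theorem, and they can bias the estimator. Take equal weights and a regular last block, and let a fraction $\alpha$ of the blocks have a direction $b^*$ at $45^\circ$ from the true one $b$. The population matrix of SIRds is $(1-\alpha)bb'+\frac\alpha2b^*b^{*\prime}$. Its principal axis misses $b$ by the angle $\frac12\arctan\frac{\alpha}{2-2\alpha}$.

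Later work on SIR includes online algorithms (Cai *et al.*, 2020), minimax rates for a clean sample (Lin *et al.*, 2021), and the aggregation of sites with different links but the same EDR subspace (Xu *et al.*, 2022). Abnormal batches in a stream are treated for expectile regression by Cao and Wang (2026).

The closest rates come from robust estimation. When bad blocks are adversarial, the benchmark is $(nT)^{-1/2}+\alpha/\sqrt n$ (Yin *et al.*, 2018; Qiao and Valiant, 2018; see also Tian *et al.*, 2026), which does not vanish as the stream grows. Kotekal and Gao (2024) gained a factor $\sqrt{\log(e+\alpha^2T)}$ on the second term for a Gaussian location parameter with mean-shifted outliers. Diakonikolas *et al.* (2026a) studied other base distributions. These two papers use the characteristic function of the noise, which model (1) leaves unspecified. In linear regression, Diakonikolas *et al.* (2026b) showed that clean regressors restore consistency when only the responses are contaminated.

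We determine the minimax rate for model (1) with an unknown and possibly discontinuous link, for all $n$ and $T$. The result requires a small aberrant fraction and a common elliptical regressor whose moments satisfy a doubling condition. It shows that the cost of aberrant blocks is set by the tails of the regressor.

Several tools are borrowed. Unbiased estimation of approximating polynomials and priors with matching moments go back at least to Lepski *et al.* (1999). The resolution $\min(n,\sqrt{n\log T})$ of such methods appears in Vinayak *et al.* (2019) for populations of binomial parameters. We also use the moment estimates of Latała (1997). The ingredients that we believe to be new are an estimator based on a distant shell of the regressor space and a lower bound that matches it over this class of tails.

Section 2 presents the estimators, their rates and their cost. Section 3 deals with multiple indices, and Section 4 contains concluding remarks. The proofs are gathered in the Appendix.

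## 2 SIR estimators for a data stream with aberrant blocks

We state the assumptions in Section 2.1 and construct two estimators in Section 2.2. The results are in Section 2.3, and Section 2.4 discusses computation and storage.

### 2.1 Recall on SIR and assumptions

Fix a partition of $\mathbb R$ into $H\ge2$ slices $s_1,\dots,s_H$, common to all blocks. For a law $P$ of $(X,Y)$, let $\mu$ and $\Sigma$ be the mean and covariance of $X$, and put

$$p_h=P(Y\in s_h),\qquad c_h=\mathrm{Cov}(X,\mathbf 1\{Y\in s_h\}),\qquad \Gamma=\sum_{h=1}^H c_hc_h'/p_h .$$

The linearity condition (LC) asks that $\mathbb E(X\mid X'\beta)$ be affine in $X'\beta$. It holds for elliptical regressors. Under (1) and (LC), every $c_h$ is collinear with $\Sigma\beta$ (Li, 1991). So if $\Gamma\neq0$, the unit principal eigenvector $b$ of $\Sigma^{-1}\Gamma$ is collinear with $\beta$. The error $d(\hat b,b)$ of an estimator is the sine of the angle between the two lines.

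Let $n_t$ be the size of block $t$. Write $n=\min_t n_t$, $N=\sum_tn_t$ and $w_t=n_t/N$. Fix $M\ge1$ and $\lambda>0$.

- **(A1)** The blocks are independent. Block $t$ is an i.i.d. sample from a law $P_t$ with $\mathbb E\|X\|^4\le M$. The *regular* blocks have $P_t=P$. The others, called *aberrant*, have total weight at most $\alpha$ and unknown positions.
- **(A2)** The law $P$ satisfies (1) and (LC). The eigenvalues of $\Sigma$, the $p_h$, and the largest eigenvalue of $\Sigma^{-1}\Gamma$ are at least $\lambda$.

For $\alpha=0$, this is the setting of Chavent *et al.* (2014), with common slices and with the constants made explicit. The sharp results use two more assumptions.

- **(A3)** All blocks have size $n$. In every block $X=\mu+\Sigma^{1/2}Z$, with the same unknown $\mu$ and $\Sigma$, where $Z$ has a given spherical law $\nu$ with identity covariance.
- **(A4)** A coordinate $W$ of $Z$ satisfies $\|W\|_{2s}\le A\|W\|_s$ for all $s\ge2$, where $\|\cdot\|_s$ is the $L^s$ norm.

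The simulated scenarios of Chavent *et al.* (2014) satisfy (A3) and (A4). Condition (A4) holds for bounded laws, log-concave laws and densities proportional to $\exp(-c\|z\|^\tau)$, $\tau>0$. Nothing is assumed on the law of $Y$ given $X$ in an aberrant block.

### 2.2 Population and sample versions of the estimators

**A polynomial median.** Let $\xi$ be a real function of one observation, with mean $\theta_t\in[-1,1]$ in block $t$ and mean $\theta$ in the regular blocks. If $\alpha<1/2$, the function $a\mapsto\sum_tw_t\,\mathrm{sign}(\theta_t-a)$ changes sign exactly at $\theta$. We replace the sign by a polynomial, since polynomials in $\theta_t$ can be estimated without bias.

For an integer $1\le m\le n$, let $k$ be the largest odd integer with $2k-1\le m$. Thus $k\ge m/4$. Define

$$D(x)=\frac{\sin^2(k\arcsin x)}{x^2},\qquad \Psi(x)=\frac{\int_0^xD}{\int_0^1D}=\sum_{j=0}^m\psi_jx^j .$$

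These are polynomials because $\sin(k\arcsin x)$ is, up to sign, the Chebyshev polynomial of degree $k$.

Let $U_{t,j}(\xi)$ be the average, over all sets of $j$ observations of block $t$, of the product of their values of $\xi$. Set $U_{t,0}=1$. The *polynomial median of order $m$* is

$$\hat\theta=-1+\int_{-1}^1\mathbf 1\{S(a)>0\}\,da,\qquad S(a)=\sum_{t}w_t\sum_{j=0}^m\psi_j\,U_{t,j}\Big(\frac{\xi-a}4\Big).\tag{2}$$

For $m=1$ it is the pooled mean, truncated to $[-1,1]$.

**The moment estimator.** Apply (2) to each coordinate of

$$\frac1{2\sqrt M}\big(X,\ XX',\ (\mathbf 1\{Y\in s_h\})_h,\ (X\mathbf 1\{Y\in s_h\})_h\big).$$

Substituting the estimated moments gives $\hat p_h$, $\hat\Sigma$ and $\hat\Gamma$. Let $\hat b_m$ be a unit principal eigenvector of $\hat\Sigma^{-1}\hat\Gamma$. If $\hat\Sigma$ is not positive definite or some $\hat p_h\le0$, take any fixed unit vector.

**Population version of the shell estimator.** At distance $R$ from the centre, turning the direction by an angle $\delta$ moves the index by about $R\delta$. An aberrant block, however, cannot move a conditional probability by more than one. This suggests locating the direction from distant observations.

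Assume (A3). For an integer $R\ge2$, put

$$\chi_R(r)=(1-|r-R|)_+,\qquad \pi_R=\mathbb E\chi_R(\|Z\|).$$

Suppose $\pi_R>0$. For a unit vector $v$, define

$$\phi_v(z)=\frac{\chi_R(\|z\|)}{\pi_R}\,k_R\Big(v,\frac z{\|z\|}\Big),\qquad k_R(v,u)\propto(1+v'u)^{R^2},$$

where $k_R(v,\cdot)$ has mean one under the uniform law on the sphere. Then $\mathbb E\phi_v(Z)=1$, and

$$F_h(v)=\mathbb E_P\big[\mathbf 1\{Y\in s_h\}\phi_v(Z)\big]$$

is a local average of the probability of slice $h$ near the point $Rv$.

The function $F_h$ is a polynomial of degree at most $R^2$ on the sphere. It is invariant under the orthogonal maps that fix $\Sigma^{1/2}b$. It is therefore a polynomial, of degree at most $R^2$, in the single variable $v'\Sigma^{1/2}b$.

**Sample version of the shell estimator.** Let $T\ge2$. Let $\mathcal V$ be a $1/(2R^2)$-net of the unit sphere for the geodesic distance, with $O(R^{2(p-1)})$ points.

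1. Compute the empirical mean $\tilde\mu$ and covariance of $X$ on the first $\lfloor T/2\rfloor$ blocks. Truncate the eigenvalues of the latter to $[\lambda,\sqrt M]$ to obtain $\tilde\Sigma$. Put $\tilde Z=\tilde\Sigma^{-1/2}(X-\tilde\mu)$.
2. On the remaining blocks, for each $h$ and $v\in\mathcal V$, let $\hat F_h(v)$ be twice the polynomial median of order $m$ of $\xi=\frac12\mathbf 1\{Y\in s_h\}\phi_v(\tilde Z)$.
3. Minimize $\max_{h,\,v\in\mathcal V}|\hat F_h(v)-G_h(a'v)|$ over unit vectors $a$ and polynomials $G_h$ of degree at most $R^2$. Given a measurable minimizer $\hat a$, normalize $\tilde\Sigma^{-1/2}\hat a$ to obtain $\hat b_{m,R}$.

### 2.3 Rates of convergence and asymptotic results

The positive constants $c$ and $C$ may change from line to line. They depend only on $p,H,M,\lambda$, and on $\alpha_1$ or $A$ when these are assumed. Put

$$q=2+\log(1+\alpha^2N/n).$$

The first result extends the theorem of Chavent *et al.* (2014) without using ellipticity.

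**Theorem 1.** *Assume (A1), (A2) and $\alpha\le\alpha_1<1/2$.*

*(i) For $m=\min(n,\lceil\sqrt{nq}/8\rceil)$,*

$$\mathbb E\,d(\hat b_m,b)\le C\Big(\frac1{\sqrt N}+\frac{\alpha}{\min(n,\sqrt{nq})}\Big).$$

*(ii) Let $P$ be fixed, $N\to\infty$ and $\alpha^2N/n\to0$. Take $m=1+\lfloor(\alpha^2Nn)^{1/4}\rfloor$ and orient $\hat b_m$ so that $\hat b_m'b\ge0$. Then*

$$\sqrt N(\hat b_m-b)\longrightarrow_d\mathcal N(0,V_{\rm SIR}),$$

*where $V_{\rm SIR}$ is the asymptotic covariance of the SIR direction computed on a clean sample from $P$.*

For equal block sizes, (ii) allows $o(\sqrt T)$ aberrant blocks, with no relation between $n$ and $T$. The bound in (i) stops improving at $\alpha/n$. The shell estimator can go below this level.

**Theorem 2.** *Let $p\ge3$. There are $\alpha_0\in(0,1/8]$ and $R_0\geq2$, depending only on $p,H,\lambda$, with the following property. Under (A1)–(A3), if $\alpha\le\alpha_0$, $T\ge2$, $1\le m\le n$, $R\ge R_0$ and $\pi_R>0$, then*

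$$\mathbb E\,d(\hat b_{m,R},b)\le \frac{C\alpha}{mR}+\frac{(R/\pi_R)^{Cm}}{\sqrt N}.$$

We now come to the main result. Let $W_1,\dots,W_n$ be independent copies of $W$, and define

$$\omega_n(q)=\|W_1+\dots+W_n\|_q\in[1,\infty],\qquad \mathcal R(n,T,\alpha)=\inf_{\hat b}\ \sup\ \mathbb E\,d(\hat b,b).$$

The infimum is over all estimators. The supremum is over all streams satisfying (A1)–(A3) with the given $\nu$.

**Theorem 3.** *Let $p\ge3$, $\mathbb E\|Z\|^4\le M$, $0<\lambda\le1/(16HM)$ and $0\le\alpha\le\alpha_0$.*

*(i) For all $n,T\ge1$,*

$$\mathcal R(n,T,\alpha)\ge c\Big(\frac1{\sqrt{nT}}+\frac\alpha{\omega_n(q)}\Big).$$

*This remains true if the aberrant blocks must follow (1) and differ from the regular ones only through $\beta$.*

*(ii) Under (A4), for all $n,T\ge1$,*

$$\mathcal R(n,T,\alpha)\le C\Big(\frac1{\sqrt{nT}}+\frac\alpha{\omega_n(q)}\Big),$$

*and one of the estimators $\hat b_m$, $\hat b_{m,R}$ attains this bound.*

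*(iii) Fix $n\ge1$ and $\alpha>0$. With or without (A4), $\mathcal R(n,T,\alpha)\to0$ as $T\to\infty$ if and only if $\nu$ has unbounded support.*

The three theorems are proved in the Appendix. Formula (4) there gives the following orders for $\alpha/\omega_n(q)$, with constants depending on $\nu$.

| Law of $Z$ | $q\le n$ | $q\ge n$ |
|---|---|---|
| bounded | $\alpha/\sqrt{nq}$ | $\alpha/n$ |
| Gaussian | $\alpha/\sqrt{nq}$ | $\alpha/\sqrt{nq}$ |
| density $\propto e^{-c\Vert z\Vert^\tau}$, $\tau\ge1$ | $\alpha/\sqrt{nq}$ | $\alpha/(n^{1-1/\tau}q^{1/\tau})$ |
| density $\propto e^{-c\Vert z\Vert^\tau}$, $0<\tau\le1$ | $\alpha/(\sqrt{nq}+q^{1/\tau})$ | $\alpha/q^{1/\tau}$ |

The first row shows that the order in Theorem 1(i) cannot be improved under (A1) and (A2) alone. The second has the form of the rate of Kotekal and Gao (2024), although neither the link nor the law of the error is known here. In the last two rows, heavier tails give faster rates in long streams.

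### 2.4 Computational complexity and data storage

The binomial identity

$$U_{t,j}(\xi+x)=\sum_{i=0}^j\binom jix^{j-i}U_{t,i}(\xi)\tag{3}$$

shows that $S$ is determined by $N$ and the $m$ running sums $\sum_tn_tU_{t,j}(\xi)$. They are updated in $O(n_tm)$ operations by the recursion for elementary symmetric polynomials. The block can then be discarded. The value $\hat\theta$ is read from the real roots of $S$.

The moment estimator thus stores $O((p^2+pH)m)$ numbers, and the shell estimator stores $O(HR^{2(p-1)}m)$. When the shell estimator is used in Theorem 3(ii), both $m$ and $R$ are bounded by a constant times a power of $q$. Its storage is then polylogarithmic in $T$ for fixed $p$. Its cost is exponential in $p$, and step 3 is not a convex problem.

## 3 Extension to multiple indices model

Suppose now that the regular blocks follow

$$Y=f(X'\beta_1,\dots,X'\beta_K,\varepsilon),$$

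with EDR subspace $E=\mathrm{Span}(\beta_1,\dots,\beta_K)$. In (A2), condition (LC) is taken given the $K$ indices, and the $K$-th eigenvalue of $\Sigma^{-1}\Gamma$ must be at least $\lambda$. The error is $d(\hat E,E)=\|\Pi_{\hat E}-\Pi_E\|$, where $\Pi$ denotes an orthogonal projector and the norm is the operator norm.

The moment estimator is now the span of the $K$ leading eigenvectors. In step 3 of the shell estimator, $G_h(a'v)$ is replaced by a polynomial of degree at most $R^2$ in the projection of $v$ onto a $K$-dimensional subspace.

**Theorem 4.** *Let $K$ be known and $H\ge K+1$, and let all constants depend also on $K$. Then Theorem 1 holds for $E$, with part (ii) stated for the projector $\Pi_E$. Theorems 2 and 3 hold for $E$ when $p\ge2K+1$, with the condition $\lambda\le1/(16HK^2M)$ in Theorem 3.*

The proofs in the Appendix are written for general $K$, and so establish this theorem as well.

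## 4 Concluding remarks

Under the assumptions of Theorem 3, a small constant fraction of aberrant blocks prevents consistency only when the regressor is bounded. Under (A4), its cost is given by one moment of a sum of $n$ coordinates.

The results have several limits. The dimension is fixed, and $\alpha_0$ comes from a compactness argument and is not explicit. The tuning uses $T$, $\alpha$, $M$, $\lambda$ and, for Theorems 2 and 3, the law $\nu$. We estimate the direction of the regular blocks, whereas SIRds follows the latest block; the two targets agree when that block is regular. No numerical study has been made. The exact rate for polynomial tails remains open.

## Appendix: Proofs

We use three known facts.

**Polynomial inequalities** (V. Markov and Bernstein; see Rivlin, 1990). If $Q$ has degree at most $m$ and $|Q|\le1$ on $[-1,1]$, then $|Q^{(j)}(0)|\le m^j$ and $|Q'(x)|\le m/\sqrt{1-x^2}$. A trigonometric polynomial of degree at most $m$ that is bounded by one has derivative bounded by $m$.

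**Moments of sums** (Latała, 1997, Theorem 2 and Corollary 2). For i.i.d. symmetric variables and $r\ge2$, up to universal constants,

$$\omega_n(r)\asymp\sup\Big\{\frac rs\Big(\frac nr\Big)^{1/s}\|W\|_s:\ \max(2,r/n)\le s\le r\Big\}.\tag{4}$$

Moreover, there is a universal $C_0\ge1$ such that

$$\big(\mathbb E|1+W/\tau|^r\big)^n\le e^r\qquad\text{for }\tau\ge C_0\,\omega_n(r).\tag{5}$$

**Falling factorials.** For integers $1\le j\le r$, the bound $r!\ge(r/e)^r$ gives

$$r(r-1)\cdots(r-j+1)\ge(r/e)^j.\tag{6}$$

We first analyse the polynomial median.

**Lemma 1.** *Consider independent i.i.d. blocks in which $\xi$ has mean $\theta_t\in[-1,1]$ and variance at most $\sigma^2$, where $\sigma\ge1$. Suppose that $\theta_t=\theta$ outside blocks of total weight at most $\alpha\le\alpha_1<1/2$.*

*(i) With constants depending only on $\alpha_1$, there is a variable $\zeta\geq0$ such that*

$$|\hat\theta-\theta|\le C_1\alpha/m+\zeta,\qquad \mathbb E\zeta\le C\sigma^{2m}e^{4m^2/n}/\sqrt N .$$

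*(ii) Suppose that $\sigma=1$, $|\theta|\le1/2$, $N\to\infty$, $(m-1)^2/n\to0$ and $\alpha\sqrt N/m\to0$. Then $\sqrt N(\hat\theta-\theta)=G_N+o_p(1)$, where $G_N$ is the sum of $(\xi-\theta)/\sqrt N$ over the regular observations.*

PROOF OF LEMMA 1.

*Step 1: The polynomial.* We have $D(x)\le\min(k^2,x^{-2})$ on $[0,1]$ and $D\ge4k^2/\pi^2$ on $[0,1/k]$. Hence $4k/\pi^2\le\int_0^1D\le2k$. So $\Psi$ is odd and increasing, with $\Psi(1)=1$ and $\Psi'(0)\ge k/2$. For $0<x\le1$,

$$\Psi(x)\ge\tfrac15\min(1,kx),\qquad 1-\Psi(x)\le\frac3{kx},\qquad |x\Psi'(x)|\le3.\tag{7}$$

For $|x|\le1/2$, apply Markov's inequality on $[x-\frac12,x+\frac12]$ to $\Psi$ and to $y\mapsto y\Psi'(y)$. This gives $|\Psi^{(j)}(x)|\le(2m)^j$ and

$$|x\Psi^{(j)}(x)+(j-1)\Psi^{(j-1)}(x)|\le3(2m)^{j-1}.$$

Therefore

$$|\Psi^{(j)}(x)|\le(4m)^j\min\big(1,|mx|^{-1}\big),\qquad j\ge1.\tag{8}$$

*Step 2: Variance of $S$.* Let $x_t=(\theta_t-a)/4$, so that $|x_t|\le1/2$ for $|a|\le1$. By (3),

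$$S(a)=\sum_tw_t\sum_{j=0}^m\frac{\Psi^{(j)}(x_t)}{4^jj!}\,U_{t,j}(\xi-\theta_t).\tag{9}$$

For $j\ge1$, the variables $U_{t,j}(\xi-\theta_t)$ are centred and orthogonal, with variance at most $\sigma^{2j}/\binom{n_t}j$. Put $V=\sigma^{2m}\exp(em^2/n)$. By (6) and (8),

$$\mathrm{Var}\,S(a)\le\sum_tw_t^2\min(1,|mx_t|^{-2})\sum_{j=1}^m\frac{(em^2\sigma^2/n_t)^j}{j!}\le\frac{em^2V}N\sum_tw_t\min(1,|mx_t|^{-2}).$$

In particular,

$$\mathrm{Var}\,S(a)\le\frac{em^2V}N,\qquad\int_{-1}^1\mathrm{Var}\,S(a)\,da\le\frac{CmV}N.\tag{10}$$

*Step 3: Mean of $S$.* Put $y=k|a-\theta|/4$ and $y_0=6/(1-2\alpha_1)$. By (9),

$$\mathrm{sign}(\theta-a)\,\mathbb ES(a)\ge(1-\alpha)\Psi(y/k)-\alpha .$$

By (7), the right side is at least $(1-2\alpha_1)/2$ if $y\ge y_0$. It is at least $y/(20y_0)$ if $20y_0\alpha\le y\le y_0$. With $C_1=320y_0$, it is therefore at least $c\min(1,m|a-\theta|)$ whenever $|a-\theta|\ge C_1\alpha/m$.

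*Step 4: Proof of (i).* We have

$$\hat\theta-\theta=\int_{-1}^1\big(\mathbf 1\{S(a)>0\}-\mathbf 1\{a<\theta\}\big)\,da.\tag{11}$$

For $r>0$ with $r\ge C_1\alpha/m$, let $\zeta(r)$ be the measure of the set where $|a-\theta|\ge r$ and the integrand is nonzero. Then $|\hat\theta-\theta|\le r+\zeta(r)$. Chebyshev's inequality, Step 3 and (10) give

$$\mathbb E\zeta(r)\le C\int_{|a|\le1,\ |a-\theta|\ge r}\Big(1+\frac1{m^2(a-\theta)^2}\Big)\mathrm{Var}\,S(a)\,da\le CV\Big(\frac mN+\frac1{Nr}\Big).\tag{12}$$

Take $r=C_1\alpha/m+N^{-1/2}$ and use $m/\sqrt N\le m/\sqrt n\le e^{m^2/n}$.

*Step 5: Proof of (ii).* The assumptions imply that $m^2/N\to0$, that $\alpha\to0$ and that $V$ is bounded. Fix $z$ and take $a=\theta+z/\sqrt N$ in (9).

The aberrant blocks contribute a mean $O(\alpha)=o(m/\sqrt N)$ and a variance $O(\alpha m^2/N)$. In the regular blocks, the terms with $j\ge2$ are absent if $m=1$. Otherwise they have total variance $O(m^4/(nN))=o(m^2/N)$. Since $\Psi'(0)\ge m/8$ and $|\Psi''|\le4m^2$ near zero, we obtain

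$$4\sqrt N\,S(\theta+z/\sqrt N)/\Psi'(0)=G_N-z+o_p(1).$$

For any $\eta>0$, the indicators of $S(\theta+z/\sqrt N)>0$ and of $z<G_N$ agree unless $|z-G_N|\le\eta$ or the remainder exceeds $\eta$ in absolute value. By dominated convergence, their $L^1$ distance on a fixed interval $[-B,B]$ tends to zero in mean.

Thus, on the event $|G_N|\le B$, the part $|z|\le B$ of (11), multiplied by $\sqrt N$, equals $G_N+o_p(1)$. By (12), the other part contributes at most $C/B+o(1)$ in mean. As $G_N$ is tight, letting $B\to\infty$ proves (ii). □

PROOF OF THEOREM 1. Consider the moment vectors with coordinates in $[-1/2,1/2]$ that satisfy the numerical bounds of (A2) and $\mathrm{rank}\,\Gamma\le K$. They form a compact set. On a neighbourhood of this set, the $K$ leading eigenvalues of $\Sigma^{-1}\Gamma$ are separated from the others. The projector onto their eigenspace is therefore a smooth function of the moments. Since $d\le1$, the error on $E$ is always at most $C$ times the error on the moments.

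(i) Apply Lemma 1(i) to each coordinate, with $\sigma=1$. Since $4m^2/n\le8+q/4$, the risk is at most $C\alpha/m+Ce^{q/4}/\sqrt N$. If $\alpha^2N/n\le1$, then $q$ is bounded. Otherwise $e^q\le2e^2\alpha^2N/n$. In both cases,

$$\frac{e^{q/4}}{\sqrt N}\le C\Big(\frac1{\sqrt N}+\frac{\alpha e^{-q/4}}{\sqrt n}\Big).\tag{13}$$

This proves (i).

(ii) The chosen $m$ is eventually at most $n$ and satisfies the conditions of Lemma 1(ii). The estimated moments thus differ by $o_p(N^{-1/2})$ from the empirical moments of the regular observations, whose number is $N(1+o(1))$. The central limit theorem and the Delta method give the same limit as for ordinary SIR. □

For the shell estimator, write $E^*=\Sigma^{1/2}E$. By the invariance noted in Section 2.2, $F_h(v)=G_h(\Pi_{E^*}v)$ for a polynomial $G_h$ of degree at most $R^2$. The next lemma shows that the signal seen by SIR is still visible on every distant shell.

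**Lemma 2.** *There is an integer $L\ge1$, depending only on $p,K,H,\lambda$, with the following property. Assume (A2), (A3), $K<p$, $R\ge4L$ and $\pi_R>0$. For each unit vector $a\in E^*$, there are $h$, $y\in E^*$ and $s\in\mathbb R$ such that $\|y\|\le L$, $|s|\le L$ and*

$$\big|G_h((y+sa)/R)-G_h(y/R)\big|\ge1/L .$$

PROOF OF LEMMA 2. Otherwise there is a counterexample for every $L$, and we let $L\to\infty$. The laws $P$ and $\nu$ may vary with $L$. After a rotation, $E^*=\mathbb R^K\times\{0\}$ and $a$ is the first basis vector.

Let $g_{h,L}(y)\in[0,1]$ be the probability of slice $h$ given $\Pi_{E^*}Z=y$. Along a subsequence, each $g_{h,L}$ converges weak-* in $L^\infty(\mathbb R^K)$ to some $g_h$.

*Step 1: The limits do not depend on $y_1$.* Fix $y$ and put $v=(y/R,0,\dots,0,\sqrt{1-\|y\|^2/R^2})$. Under the probability $\phi_v\,d\nu$, we have $Z=\rho U$, where $|\rho-R|\le1$ and $U$ is independent of $\rho$ with density $k_R(v,\cdot)$. Thus

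$$G_h(y/R)=\mathbb E\,g_{h,L}(\rho\,\Pi_{E^*}U).$$

The density of $U$ is proportional to $(1-\|u-v\|^2/4)^{R^2}$. Bounding the normalizing constant from below on the cap $\|u-v\|\le1/R$ gives

$$k_R(v,u)\le CR^{p-1}\exp(-R^2\|u-v\|^2/4).\tag{14}$$

Hence $R\|U-v\|$ is tight. In the coordinates $w=R(u_1,\dots,u_{p-1})$ on the upper hemisphere, the unnormalized density converges locally uniformly to $\exp(-\|w-(y,0)\|^2/4)$. So $R\,\Pi_{E^*}U$ converges in total variation to $\mathcal N(y,2I_K)$. Since $\rho$ is independent of $U$ and $\rho/R\to1$ uniformly, the same holds for $\rho\,\Pi_{E^*}U$.

It follows that $G_h(y/R)\to(g_h*\varphi)(y)$, where $\varphi$ is the density of $\mathcal N(0,2I_K)$. By the choice of the counterexamples, $g_h*\varphi$ is invariant under translations of $y_1$. Gaussian convolution is injective on $L^\infty$. So $g_h$ is almost everywhere equal to a function that does not depend on $y_1$.

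*Step 2: The SIR signal vanishes.* Let $U$ now be uniform on the sphere. Then

$$\mathbb E[Z_1\mathbf 1\{Y\in s_h\}]=\mathbb EJ_{h,L}(\|Z\|),\qquad J_{h,L}(r)=\mathbb E[rU_1\,g_{h,L}(r\Pi_{E^*}U)].$$

As $K<p$, the vector $\Pi_{E^*}U$ has a density. So $J_{h,L}(r)=\int g_{h,L}f_r$, where $f_r$ is odd in $y_1$ and $r\mapsto f_r$ is continuous from $(0,\infty)$ to $L^1$. Hence $J_{h,L}(r)\to\int g_hf_r=0$, uniformly on compact subsets of $(0,\infty)$.

Since $|J_{h,L}(r)|\le r$ and $\mathbb E\|Z\|^2=p$, we get $\mathbb E[Z_1\mathbf 1\{Y\in s_h\}]\to0$ for every $h$. But $\Sigma^{-1/2}\Gamma\Sigma^{-1/2}$ has range $E^*$ and nonzero eigenvalues at least $\lambda$. Therefore

$$\sum_h\big(\mathbb E[Z_1\mathbf 1\{Y\in s_h\}]\big)^2/p_h\ge\lambda,$$

which contradicts $p_h\ge\lambda$. □

PROOF OF THEOREM 2. Take $R_0=4L$ and put $\eta=\max_{h,\,v\in\mathcal V}|\hat F_h(v)-F_h(v)|$.

*Step 1: Bound on $\eta$.* Under (A3), all regressors are i.i.d. with four moments. Truncating the eigenvalues is a projection onto a convex set that contains $\Sigma$, and the inverse square root is Lipschitz on this set. So there is a function $\Delta$ of the first half of the stream such that

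$$\|\tilde\Sigma-\Sigma\|\le\Delta,\qquad\|\tilde Z-Z\|\le\Delta(1+\|Z\|),\qquad\mathbb E\Delta\le C/\sqrt N .$$

By (14) and differentiation, $B=CR^{p+1}/\pi_R\ge1$ bounds both $\phi_v$ and its Lipschitz constant.

Condition on the first half. In each later block, the variable $\mathbf 1\{Y\in s_h\}\phi_v(Z)$ has mean in $[0,1]$. This holds in aberrant blocks too, because $\mathbb E\phi_v(Z)=1$. Replacing $Z$ by $\tilde Z$ changes the mean by at most $(1+\sqrt p)B\Delta$.

When this change is at most one, Lemma 1(i) applies with $\sigma=B$, aberrant weight at most $2\alpha\le1/4$, and at least $N/2$ observations. The opposite event has probability at most $CB/\sqrt N$, and $\eta\le3$ always. Sum the remainders over $h$ and $v$, and use $m\le n$ and $R\ge2$. With a universal constant $C_2$, this yields

$$\eta\le C_2\alpha/m+\zeta,\qquad\mathbb E\zeta\le(R/\pi_R)^{Cm}/\sqrt N.\tag{15}$$

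*Step 2: From the net to the sphere.* Let $\hat E^*$ be the subspace found in step 3 of the estimator, and let $\tilde F_h$ be the fitted functions. The true functions are admissible in that minimization, so $|\tilde F_h-F_h|\le2\eta$ on $\mathcal V$.

On each great circle, $\tilde F_h-F_h$ is a trigonometric polynomial of degree at most $R^2$. By Bernstein's inequality, its supremum norm is at most twice its maximum modulus on $\mathcal V$. Hence $|\tilde F_h-F_h|\le4\eta$ on the sphere.

*Step 3: Gain of the factor $R$.* Suppose $\delta=d(\hat E^*,E^*)>0$. There is a unit vector $u\perp\hat E^*$ with $\Pi_{E^*}u=\delta a$ and $\|a\|=1$. Since $p\ge2K+1$, there is also a unit vector $u_0$ orthogonal to both subspaces.

Let $x\in E^*$ with $\|x\|\le1/2$, and let $|r|\le1/2$. The points $x$ and $x+ru$ lie in the unit ball and have the same projection on $\hat E^*$. Move each of them along $u_0$ until it reaches the sphere. This changes their projections on neither subspace, so $\tilde F_h$ takes the same value at the two new points. By Step 2,

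$$|G_h(x+r\delta a)-G_h(x)|\le8\eta .$$

The two points given by Lemma 2 can be joined by at most $1+2L/(R\delta)$ such moves, within the ball of radius $2L/R\le1/2$. Thus

$$\frac1L\le8\eta\Big(1+\frac{2L}{R\delta}\Big).$$

So $\delta\le32L^2\eta/R$ as soon as $\eta\le1/(16L)$.

Take $\alpha_0=\min(1/8,\,1/(32LC_2))$. If $\zeta\le1/(32L)$, the last bound applies by (15). Otherwise $\delta\le1\le32L\zeta$. In both cases,

$$\delta\le C\alpha/(mR)+C\zeta .$$

Finally, $\Sigma$ and $\tilde\Sigma$ have their eigenvalues in $[\lambda,\sqrt M]$, so $d(\tilde\Sigma^{-1/2}\hat E^*,E)\le C(\delta+\Delta)$. Taking expectations completes the proof. □

PROOF OF THEOREM 3. (i) The proof has four steps.

*Step 1: A submodel.* Let $X=Z$ and $\kappa=M^{-1/2}\le1$. Denote the standard basis by $\mathbf e_1,\dots,\mathbf e_p$. For $u\in\mathbb R$, put $\beta_1=\mathbf e_1+u\mathbf e_p$ and $\beta_j=\mathbf e_j$ for $2\le j\le K$. Choose a point in each slice. Given $X$, let $Y$ equal the $h$-th point with probability $\ell_u(X,h)/H$, where

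$$\ell_u(x,h)=1+\frac1{2K}\sum_{j=1}^K\big(\mathbf 1\{h=j\}-\mathbf 1\{h=H\}\big)\sin(\kappa x'\beta_j).$$

These laws $P_u$ follow the index model with one and the same link. They satisfy (LC), $\Sigma=I_p$ and $p_h=1/H$.

For $|u|\le1$, sphericity and $|\sin x-x|\le|x|^3/6$ show that $\mathbb E[Z\sin(\kappa Z'\beta_j)]$ equals $\beta_j$ times a number at least $\kappa/2$. The $\beta_j$ are orthogonal with norm at least one. So the $K$-th eigenvalue of $\Gamma$ is at least $\kappa^2/(16HK^2)\ge\lambda$, and (A2) holds. The EDR subspaces satisfy $d(E_u,E_0)\ge|u|/2$ for $|u|\le1$.

Integrals below are taken with respect to the product of $\nu$ and the uniform law on the slices, or its $n$-th power. With $W=X_p$, we have for all real $u$ and $j\ge1$

$$\ell_u\ge\tfrac12,\qquad|\partial_u^j\ell_u|\le\tfrac12|W|^j,\qquad\sum_h\partial_u^j\ell_u(x,h)=0.\tag{16}$$

In particular, $\chi^2(P_u,P_0)\le u^2/2$. Le Cam's two-point method with $u=N^{-1/2}$ and no aberrant block gives $\mathcal R\ge c/\sqrt N$. It remains to obtain the second term, for $\alpha>0$ and $\omega_n(q)<\infty$.

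*Step 2: Polynomial approximation of the block likelihood.* Put

$$m=\lfloor q/2\rfloor\ge q/4,\qquad\tau=C_0\,\omega_n(q),\qquad r=\frac m{2e\tau},\qquad\rho=e^{-3}r .$$

Let $\mathcal L_u$ be the product of $\ell_u$ over the $n$ observations of a block. Write $\|G\|_*^2=\int|G|^2/\mathcal L_0$.

For real $|u|\le r$ and complex $|z|=r$, define $\ell_{u,z}=\sum_{j=0}^mz^j\partial_u^j\ell_u/j!$. By (16) and (6),

$$|\ell_{u,z}-\ell_0|\le\frac12\sum_{j=1}^m\frac{(2r|W|)^j}{j!}\le\frac12\big((1+|W|/\tau)^m-1\big).$$

Write $y_\pm=(1\pm|W|/\tau)^m$. Since $y_++y_-\ge2$, we have $1+\frac12(y_+-1)^2\le\frac12(y_+^2+y_-^2)$. Using $\int\ell_{u,z}=1$, $\ell_0\ge1/2$ and the symmetry of $W$, we get

$$\int\frac{|\ell_{u,z}|^2}{\ell_0}=1+\int\frac{|\ell_{u,z}-\ell_0|^2}{\ell_0}\le\mathbb E(1+W/\tau)^{2m}.$$

Apply (5) with exponent $2m\le q$. It shows that the product of $\ell_{u,z}$ over a block has $\|\cdot\|_*$-norm at most $e^m$. The coefficient of $z^m$ in this product is $\partial_u^m\mathcal L_u/m!$. Cauchy's formula therefore gives $\|\partial_u^m\mathcal L_u/m!\|_*\le(e/r)^m$. By Taylor's formula with integral remainder,

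$$\Big\|\mathcal L_u-\sum_{j<m}\frac{u^j}{j!}\,\partial_u^j\mathcal L_u\big|_{u=0}\Big\|_*\le\Big(\frac{|u|}\rho\Big)^me^{-2m},\qquad|u|\le\rho.\tag{17}$$

*Step 3: Two priors.* Put $\alpha'=\alpha/100$ and $\delta=\alpha'\rho/m$. Then $\delta\le1$, and $\delta$ is a universal constant times $\alpha/\omega_n(q)$.

Equip the polynomials of degree at most $m$ with the supremum norm on $[-\rho,\rho]$. By Bernstein's inequality, the functional $Q\mapsto Q(\delta)-Q(0)$ has norm at most $2m\delta/\rho=2\alpha'$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\varsigma_+-\varsigma_-$ on $[-\rho,\rho]$ of total variation at most $2\alpha'$. Taking $Q=1$ shows that $\varsigma_+$ and $\varsigma_-$ have the same mass $\alpha''\le\alpha'$. The probability measures

$$\Lambda_0=\frac{\mathrm{Dirac}_0+\varsigma_+}{1+\alpha''},\qquad\Lambda_1=\frac{\mathrm{Dirac}_\delta+\varsigma_-}{1+\alpha''}$$

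therefore have the same moments up to order $m$.

Let $\bar{\mathcal L}_i=\int\mathcal L_u\,d\Lambda_i(u)$. The Taylor polynomials cancel in the difference, so (17) gives $\|\bar{\mathcal L}_1-\bar{\mathcal L}_0\|_*\le3\alpha'e^{-2m}$. As $\bar{\mathcal L}_0\ge\mathcal L_0/2$,

$$T\chi^2(\bar{\mathcal L}_1,\bar{\mathcal L}_0)\le18T\alpha'^2e^{-q}\le10^{-3}.$$

*Step 4: Reduction to a test.* Under hypothesis $i$, draw the parameters of the $T$ blocks independently from $\Lambda_i$. The total variation distance between the two laws of the stream is at most $\frac12(e^{0.001}-1)^{1/2}<0.02$.

By Markov's inequality, with probability at least $0.99$, at most $\alpha T$ parameters differ from $0$ under $\Lambda_0$. The same holds with $\delta$ under $\Lambda_1$. Given such parameters, the stream satisfies (A1)–(A3), with target $E_0$ or $E_\delta$ respectively.

These targets are at distance at least $\delta/2$. Hence every estimator has, on some admissible stream, an error of at least $\delta/4$ with probability at least $0.48$. This proves (i).

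(ii) If $\alpha^2T\le1$, Theorem 1(i) gives the bound $C/\sqrt N$. So assume $\alpha^2T>1$, which implies $T\ge2$. Write $a_s=\|W\|_s$ and $\gamma=\log_2A$. By (A4), for $2\le s'\le s$,

$$1\le a_s\le s^\gamma,\qquad a_s\le A(s/s')^\gamma a_{s'}.\tag{18}$$

*Step 1: Two cases.* Put $x=n/q$ and consider a term $(q/s)x^{1/s}a_s$ of (4). If $s\ge\log x$, it is at most $e(q/s)a_s$. Otherwise $x>1$, and the term is at most $Aq\sqrt x$ when $s\le4$, and at most $qx^{1/4}(\log x)^\gamma\le Cq\sqrt x$ when $s>4$. So at least one of the following holds:

- $\omega_n(q)\le C\min(n,\sqrt{nq})$;
- $\omega_n(q)\le C(q/s)a_s$ for some $s\in[\max(2,q/n),q]$.

In the first case, Theorem 1(i) gives the result.

In the second case, let $\epsilon\in(0,1]$ be a constant to be chosen, and put $s'=\max(2,\epsilon s)$ and $m=\lceil\epsilon q/s\rceil$. Then

$$m\le n,\qquad ms'\le2+3\epsilon q,\qquad a_s\le A\epsilon^{-\gamma}a_{s'} .$$

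If $a_{s'}<2R_0+2$, then $\omega_n(q)\le Cq/s\le C\min(n,q)$, and we are back in the first case. Assume therefore that $a_{s'}\ge2R_0+2$.

*Step 2: Choice of the shell.* The Paley–Zygmund inequality for $|W|^{s'}$ and Markov's inequality for $\|Z\|^{s'}$ give

$$\mathbb P(\|Z\|\ge a_{s'}/2)\ge\tfrac12A^{-2s'},\qquad\mathbb P(\|Z\|>2A^2\sqrt p\,a_{s'})\le\tfrac14A^{-2s'} .$$

The functions $\chi_R$, $R\in\mathbb Z$, sum to one. So there is an integer $R$ with

$$a_{s'}/2-1\le R\le Ca_{s'},\qquad\pi_R\ge cA^{-2s'}/a_{s'} .$$

It satisfies $R\ge\max(R_0,a_{s'}/3)$. By (18), $R/\pi_R\le e^{Cs'}$, with $C$ independent of $\epsilon$.

We can thus choose $\epsilon$ so small that the factor $(R/\pi_R)^{Cm}$ in Theorem 2 is at most $Ce^{q/4}$. Moreover $mR\ge c(q/s)a_s\ge c\,\omega_n(q)$. Theorem 2 and (13) bound the risk by

$$C\Big(\frac\alpha{\omega_n(q)}+\frac1{\sqrt N}+\alpha e^{-q/4}\Big).$$

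In the present case $\omega_n(q)\le Cq^{1+\gamma}$, so the first term absorbs the last.

(iii) If $\|Z\|\le B$ almost surely, then $\omega_n(q)\le nB$. Part (i) gives $\mathcal R\ge c\alpha/(nB)$ for every $T$.

If the support is unbounded, then $\pi_R>0$ for arbitrarily large $R$. For each such $R\ge R_0$, Theorem 2 with $m=1$ gives $\limsup_{T\to\infty}\mathcal R\le C\alpha/R$. Letting $R\to\infty$ completes the proof. □
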